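\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title[Laminated beams with two controls]{On the minimal control time of laminated beams with two Venttsel-type boundary controls}
\author{Claude}
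\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long it takes to bring an undamped laminated beam to rest when only two of its three Venttsel-type boundary controls are available. The coefficients are arbitrary positive constants. Let $\tau_1$ and $\tau_2$ be the times in which shear and bending waves cross the beam, and let $\varepsilon=\dist(\tau_2,2\tau_1\Z)$. For smooth initial states, the minimal time is
\[
\tau_1+2\tau_2+\dist(\tau_1,2\varepsilon\Z),
\]
where the last term is omitted if $\varepsilon=0$. The states must be orthogonal to finitely many modes, which are absent for all but countably many lengths. The minimal time is the same for every pair of controls, has infinitely many corners as a function of the wave speeds, and can increase when the beam is made stiffer. No Diophantine condition is needed. The proof reduces observability to a difference system over a field of symbols, which is solved along the orbits of a circle rotation.
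\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
We study the laminated beam of Hansen and Spies \cite{HS}, without damping, in the setting of Bautista, Capistrano-Filho and L\'imaco \cite{BCL}:
\begin{equation}\label{sys}
\begin{cases}
\rho_1w_{tt}-k(w_x+\xi+s)_x=0,& x\in(0,L),\\
\rho_2\xi_{tt}-b\xi_{xx}+k(w_x+\xi+s)=0,& x\in(0,L),\\
\rho_2s_{tt}-bs_{xx}+3k(w_x+\xi+s)+\gamma s=0,& x\in(0,L),\\
w=\xi=s=0,& x=0,\\
w_{tt}+w_x+\xi+s=u_1,\quad \xi_{tt}+\xi_x=u_2,\quad s_{tt}+s_x=u_3,& x=L.
\end{cases}
\end{equation}
Here $w$ is the deflection, $\xi$ is the effective rotation angle, and $s$ measures the slip between the two layers. The constants $\rho_1,\rho_2,k,b,\gamma,L$ are positive. The travel times of the three waves are
\[
\tau_1=L\sqrt{\rho_1/k},\qquad \tau_2=\tau_3=L\sqrt{\rho_2/b}.
\]

The authors of \cite{BCL} use all three controls and ask whether one can be removed. We ask what its removal costs in time.

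\medskip
\noindent\textbf{Minimal time problem:} \textit{Suppose that $u=(u_1,u_2,u_3)$ must take its values in a plane $\Pi\subset\R^3$, for instance $\{u_i=0\}$. How much time is needed to steer the smooth states of \eqref{sys} to rest?}

\subsection{Background}
Minimal control times of one-dimensional hyperbolic systems have been studied since Russell \cite{Russell}, mostly when every wave entering at one end has its own control. We refer to Coron and Nguyen \cite{CN}, Hu and Olive \cite{HO1,HO2}, and the survey \cite{HO3}. In that setting, the known formula for exact controllability is a maximum of sums of at most two travel times. Our problem lies outside it, since three waves enter at $x=L$ and there are only two controls.

Results with a single control include those of Akil, Chitour, Ghader and Wehbe \cite{ACGW} for the Timoshenko beam and of Avdonin and de Teresa \cite{AT} for coupled wave equations. They rest on nonharmonic Fourier series. For networks of strings, D\'ager and Zuazua \cite{DZ} use d'Alembert's formula to eliminate the unobserved traces, and obtain controllable spaces that depend on Diophantine properties of the lengths. We use a version of this elimination modulo smooth functions.

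Equations with several shifts on a bounded interval are classical; see Fine and Wilf \cite{FW} and Karlovich and Spitkovsky \cite{KS}. A circle rotation with a forbidden arc, similar to the one below, appears in the recent work of Ammari and Sini \cite{AS} on point sources for the wave equation on the line. We know of no earlier determination of the minimal time for \eqref{sys} with two controls.

We also note that the three-control result \cite[Theorem 1.1]{BCL} is stated for every $T>0$. This is incompatible with the finite speed of propagation, and we obtain the correct threshold for smooth states as a by-product. From \cite{BCL} we use only the well-posedness of the homogeneous system.

\subsection{Main result and outline of the paper}
Write
\begin{gather*}
y=(w,\xi,s),\qquad \DD y=(w_x+\xi+s,\xi_x,s_x),\\
K=\operatorname{diag}(3k,3b,b),\qquad M=\operatorname{diag}(3\rho_1,3\rho_2,\rho_2),
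\end{gather*}
and abbreviate the three interior equations as $y_{tt}=\mathcal Ly$. Let $H^1_*$ consist of the functions in $H^1(0,L)$ that vanish at $0$. The state $U=(y,y_t,y_t(L))$ belongs to $\HH=(H^1_*)^3\times L^2(0,L)^3\times\CC^3$, with norm
\[
\|(y,v,V)\|^2=\int_0^L\big(K\DD y\cdot\overline{\DD y}+\gamma|s|^2+Mv\cdot\bar v\big)\,dx+KV\cdot\bar V .
\]
The generator is $\A(y,v,V)=(v,\mathcal Ly,-\DD y(L))$. Its domain is given by $y\in H^2(0,L)^3$, $v\in(H^1_*)^3$ and $V=v(L)$. We call the elements of $D(\A^\infty)=\bigcap_ND(\A^N)$ smooth states. Controls take values in the complexification of $\Pi$; for real data one takes real parts.

Let $P$ be the projection onto $\Pi$ that is orthogonal for the inner product defined by $K$. Let $\NN$ be the closed span of the eigenvectors of $\A$ with $Py(L)=0$. These are the modes on which the controls have no effect. Finally, set
\begin{equation}\label{T2}
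\varepsilon=\dist(\tau_2,2\tau_1\Z),\qquad
d=\begin{cases}\dist(\tau_1,2\varepsilon\Z),&\varepsilon>0,\\0,&\varepsilon=0,\end{cases}
\qquad T_2=\tau_1+2\tau_2+d .
\end{equation}

\begin{theorem}\label{main}
Let $\rho_1,\rho_2,k,b,\gamma,L>0$, and let $\Pi$ be any two-dimensional subspace of $\R^3$. Then $\dim\NN<\infty$, only states in $\NN^\perp$ can be steered to rest by controls $u\in L^2(0,T;\Pi)$, and the following hold.
\begin{enumerate}
\item[(i)] If $T>T_2$, there are $N\in\mathbb N$ and $C>0$ such that every $U_0\in D(\A^N)\cap\NN^\perp$ can be steered to rest in time $T$, with $\|u\|_{L^2(0,T)}\le C\|\A^NU_0\|$.
\item[(ii)] If $T<T_2$, some $U_0\in D(\A^\infty)\cap\NN^\perp$ cannot be steered to rest in time $T$.
\item[(iii)] For fixed $\rho_1,\rho_2,k,b,\gamma$ and $\Pi$, we have $\NN=\{0\}$ for all but countably many $L$.
\item[(iv)] If $\tau_1\ne\tau_2$, there is no time in which all states of $\NN^\perp$ can be steered to rest. Thus some regularity is necessary in {\rm(i)}.
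\end{enumerate}
With three controls, that is, for $\Pi=\R^3$, we have $\NN=\{0\}$, and {\rm(i)} and {\rm(ii)} hold with $T_2$ replaced by $T_3=\tau_2+\max\{\tau_1,\tau_2\}$.
\end{theorem}

Note that $T_2>T_3$. The ratio $T_2/\tau_1$ is a continuous function of $\tau_2/\tau_1$. It is piecewise affine away from the even integers, and its corners accumulate at each of them. It is not monotone, as the following values for $\tau_1=20$ show:
\[
\begin{array}{c|cccc}
\tau_2&4&5&44&45\\\hline
T_2&32&30&112&110
\end{array}
\]
So increasing the flexural rigidity $b$, which speeds up two of the waves and leaves the third unchanged, can make the beam slower to control. On the other hand, if $\tau_1>3\tau_2$, two controls need less time than one round trip of the shear wave.

The idea of the proof is as follows. For unequal speeds, the clamped end converts shear waves into bending waves, and conversely, through terms of lower order. These terms matter once a loss of derivatives is allowed. We keep all of them by working over the field of symbols that are meromorphic at infinite frequency. Then $T_2$ appears as the longest time during which singularities can cancel in both observed traces.

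Section \ref{sec2} recalls the well-posedness theory and decomposes solutions into waves. Section \ref{sec3} computes the threshold, derives the observability inequality and proves Theorem \ref{main}. Section \ref{sec4} lists some open questions.

\section{Well-posedness and wave decomposition}\label{sec2}

\subsection{The homogeneous and nonhomogeneous systems}
The operator $\A$ is skew-adjoint and has a compact inverse \cite[Lemma 2.1 and Theorem 2.1]{BCL}. System \eqref{sys} reads $U_t=\A U+(0,0,u)$. The control operator is bounded, so for $U_0\in\HH$ and $u\in L^2$ the solution is
\begin{equation}\label{duh}
U(t)=e^{t\A}U_0+\int_0^te^{(t-\theta)\A}(0,0,u(\theta))\,d\theta .
\end{equation}
For a homogeneous solution $e^{t\A}W_0$ with displacement $y$, we put
\[
Y(t)=y(L,t),\qquad (\OO W_0)(t)=PY'(t).
\]
The function $Y$ is $C^1$, with $|Y|+|Y'|\le C\|W_0\|$ on $\R$.

\begin{lemma}\label{side}
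If $Y\in C^\infty(0,\infty)$, then $W_0\in D(\A)$.
\end{lemma}
\begin{proof}
Let $\tau=\max_j\tau_j$. For a smooth homogeneous solution, consider the sidewise energy
\[
\mathcal E(x)=\int_{1+\tau(L-x)/L}^{2+2\tau-\tau(L-x)/L}\big(My_t\cdot\bar y_t+Ky_x\cdot\bar y_x+|y|^2\big)\,dt .
\]
Since $\tau\ge\tau_j$, the endpoint terms in $\mathcal E'$ are nonnegative, and the equations give $\mathcal E'\ge-C\mathcal E$. Hence $\mathcal E(x)\le C\mathcal E(L)$. Using $\DD y(L)=-Y''$ and conservation of energy, we get $\|W_0\|\le C\|Y\|_{H^2(1,2+2\tau)}$. Apply this estimate to the time derivatives of time mollifications of the given solution, and pass to the limit.
\end{proof}

\subsection{Time-harmonic solutions}
Let $\F$ be the field of germs of meromorphic functions at $\omega=\infty$. Let $\K\subset\F$ be the subfield of germs that are algebraic over $\CC(\omega)$.

For a wave $e^{i(\omega t+\kappa x)}$, put $\mu=b\kappa^2-\rho_2\omega^2$. The interior equations give the dispersion relation
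\begin{equation}\label{disp}
\Phi(\mu):=\sigma+\frac{\mu}{b\rho_1\omega^2}-\frac1\mu-\frac3{\mu+\gamma}=0,
\qquad \sigma=\frac{\rho_2}{b\rho_1}-\frac1k .
\end{equation}
For real $\omega\neq0$ we have $\Phi'>0$, and there is exactly one root in each of $(-\infty,-\gamma)$, $(-\gamma,0)$ and $(0,\infty)$.

The three roots $\mu_j$ belong to $\K$. Indeed, if $\tau_1\ne\tau_2$, then $\sigma\neq0$. Two roots $\mu_2,\mu_3$ are then holomorphic in $\omega^{-2}$ and tend to the two simple roots of $\sigma\mu(\mu+\gamma)=4\mu+\gamma$, while $\mu_1=-\sigma b\rho_1\omega^2+O(1)$. If $\tau_1=\tau_2$, then $\mu/\omega$ solves a cubic whose roots at $\omega=\infty$ are $0$ and $\pm2\sqrt{b\rho_1}$, all simple. In both cases the wave numbers $\kappa_j\in\K$ can be chosen with $L\kappa_j=\tau_j\omega+O(1)$.

Define
\begin{gather*}
y_j^\pm(x)=\frac{e^{\pm i\kappa_jx}}{\Phi'(\mu_j)}\Big(\pm\frac{i\kappa_j}{\rho_1\omega^2},\ \frac1{\mu_j},\ \frac3{\mu_j+\gamma}\Big),\\
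E_j=e^{i(L\kappa_j-\tau_j\omega)}\in\F,\qquad g_j=\frac{\kappa_j}{\Phi'(\mu_j)},\qquad g=g_1+g_2+g_3,
\end{gather*}
and, for $Y\in\CC^3$,
\[
h_j^\pm(Y)=\pm\frac1{2i\kappa_j}\Big[\Big(1\mp\frac{ik\kappa_j}{\rho_1}\Big)\frac{Y_1}{b}+(\omega^2\pm i\kappa_j)\Big(\frac{Y_2}{\mu_j}+\frac{Y_3}{\mu_j+\gamma}\Big)\Big].
\]
All $g_j$ are positive for large $\omega>0$. Moreover, as $\omega\to+\infty$,
\begin{equation}\label{gsize}
g_1\asymp\omega^3,\qquad g_2\asymp g_3\asymp\omega,\qquad E_j\to1\qquad\text{if }\tau_1\neq\tau_2 .
\end{equation}
For large real $|\omega|$, the solutions of $\mathcal Ly=-\omega^2y$ are the sums $y=\sum_{j,\pm}\alpha_j^\pm y_j^\pm$. The next lemma shows that the clamped end acts on the amplitudes like a junction of three strings.

\begin{lemma}\label{waves}
For such a solution the following hold.
\begin{enumerate}
\item[(a)] $y(0)=0$ if and only if
\begin{equation}\label{K}
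\alpha_1^++\alpha_1^-=\alpha_2^++\alpha_2^-=\alpha_3^++\alpha_3^-,\qquad \sum_jg_j(\alpha_j^+-\alpha_j^-)=0 .
\end{equation}
\item[(b)] $y(L)=Y$ and $\DD y(L)=\omega^2Y$ if and only if $\alpha_j^\pm=e^{\mp i\kappa_jL}h_j^\pm(Y)$ for all $j,\pm$.
\item[(c)] The linear forms $h_1^-,h_2^-,h_3^-$ are independent over $\F$. If $\nu\in\R^3\setminus\{0\}$, each $h_j^\pm(\nu)$ is a nonzero element of $\K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The last equation in \eqref{K} is $w(0)=0$. The vectors $(1/\mu_j,3/(\mu_j+\gamma))/\Phi'(\mu_j)$ are pairwise independent, because $\gamma>0$. Their sum is zero, by the residue theorem applied to $1/(\mu\Phi)$ and $1/((\mu+\gamma)\Phi)$. So $\xi(0)=s(0)=0$ is equivalent to the first two equations.

(b) The form $[y,\tilde y]=K\DD y\cdot\tilde y-K\DD\tilde y\cdot y$ does not depend on $x$ when $y,\tilde y$ are solutions. It therefore vanishes on pairs of basic waves whose exponents do not cancel. Direct computation gives $[y_j^+,y_j^-]=6ibg_j$, so $[y,y_j^\mp]=\pm6ibg_j\alpha_j^\pm$. Evaluating the left side at $x=L$ gives the stated amplitudes. The converse follows from uniqueness for the Cauchy problem.

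(c) For the solution in (b), evaluation at $L$ gives
\[
0=[y,\bar y]=6ib\sum_jg_j\big(|\alpha_j^+|^2-|\alpha_j^-|^2\big).
\]
Thus $h_1^-(Y)=h_2^-(Y)=h_3^-(Y)=0$ forces $y=0$ and $Y=0$.

Suppose that $h_j^\pm(\nu)=0$, and put $G=\nu_2/\mu_j+\nu_3/(\mu_j+\gamma)$. Real and imaginary parts give $\nu_1+b\omega^2G=0$ and $b\rho_1G=k\nu_1$. Hence $\nu_1=0$ and $G\equiv0$. By \eqref{disp}, $\mu_j$ is not constant, so $\nu=0$.
\end{proof}

For either choice of sign, \eqref{K} is equivalent to
\begin{equation}\label{K2}
\alpha_j^++\alpha_j^-=\frac2g\sum_lg_l\alpha_l^\pm,\qquad j=1,2,3 .
\end{equation}
So the three amplitudes of one sign can be prescribed freely, and they determine the others. The following lemma will exclude accidental cancellations for all values of the parameters.

\begin{lemma}\label{indep}
The functions $1,\omega,\kappa_1,\kappa_2,\kappa_3$ are linearly independent over $\CC$. The germs $E_1,E_2,E_3$ are algebraically independent over $\K$.
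\end{lemma}
\begin{proof}
The roots $\mu_j$ are real analytic on $\omega>0$. A wave number vanishes exactly when $\mu=-\rho_2\omega^2$ and $1/\mu+3/(\mu+\gamma)=-1/k$. The last equation has one root in $(-\infty,-\gamma)$ and one in $(-\gamma,0)$. So on each of the two negative branches $\kappa^2$ vanishes at exactly one positive frequency, and these two frequencies differ. The zeros are simple: since $\Phi'>1/(b\rho_1\omega^2)$, we have $|d\mu/d\omega|<2|\mu|/\omega=2\rho_2\omega$ there. On the positive branch, $\kappa^2>0$ for all $\omega>0$, and $\mu/\omega\to\sqrt{b\rho_1}$ as $\omega\to0$.

Thus there are three distinct numbers $\omega_j\ge0$ such that $\kappa_j$ is analytic on $(\omega_j,\infty)$ and behaves like a nonzero multiple of $(\omega-\omega_j)^{1/2}$ at $\omega_j$. In a nontrivial combination of the $\kappa_j$, the rightmost singularity cannot cancel. This proves the first assertion.

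It follows that distinct monomials in $E_1,E_2,E_3$ have the form $e^{\phi_l}$, where the $\phi_l\in\K$ have nonconstant differences. We recall the classical proof that such exponentials are linearly independent over $\K$. Take a shortest relation and divide by one term, to get $1+\sum c_le^{\psi_l}=0$ with nonconstant $\psi_l\in\K$. Its derivative is a shorter relation, so every $c_le^{\psi_l}$ is constant. Then $e^{\psi_l}$ is algebraic. This is impossible, since $\psi_l$ has a pole on its compact Riemann surface.
\end{proof}

\section{Controllability properties}\label{sec3}

If $\Pi$ is a plane, fix a real vector $\nu\ne0$ spanning $\ker P$. If $\Pi=\R^3$, put $\nu=0$. We write
\[
I=(0,T),\qquad a_j^\pm=E_j^{\mp1}h_j^\pm(\nu),
\]
and denote by $y^\nu$ the solution of $\mathcal Ly=-\omega^2y$ with $y(L)=\nu$ and $\DD y(L)=\omega^2\nu$.

\subsection{Duality and hidden singularities}
Following the duality method \cite{DR,Lions}, we consider the inequality
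\begin{equation}\label{obs}
\|\A^{-N}W_0\|\le C\|\OO W_0\|_{L^2(I)},\qquad W_0\in\NN^\perp .
\end{equation}

\begin{lemma}\label{dual}
Only states in $\NN^\perp$ can be steered to rest. Inequality \eqref{obs} implies the conclusion of Theorem \ref{main}{\rm(i)}. Conversely, if all states in $D(\A^\infty)\cap\NN^\perp$ can be steered to rest in time $T$, then \eqref{obs} holds for some $N$. If all states in $\NN^\perp$ can, it holds with $N=0$.
\end{lemma}
\begin{proof}
By \eqref{duh}, $U(T)=0$ if and only if
\[
-\langle U_0,W_0\rangle=\int_0^TKu\cdot\overline{\OO W_0}\,dt\qquad\text{for all }W_0\in\HH .
\]
Since $\OO$ vanishes on $\NN$, the first assertion follows. If \eqref{obs} holds and $U_0\in D(\A^N)\cap\NN^\perp$, then
\begin{equation}\label{pair}
|\langle U_0,W_0\rangle|\le C\|\A^NU_0\|\,\|\OO W_0\|_{L^2(I)},
\end{equation}
and the Riesz theorem provides $u$.

For the converse, the functionals $\langle\cdot,W_0\rangle$ with $\|\OO W_0\|_{L^2(I)}\le1$ are pointwise bounded on the Fr\'echet space $D(\A^\infty)\cap\NN^\perp$. The Banach--Steinhaus theorem gives \eqref{pair} on this space for some $N$, and \eqref{obs} follows by density. The same argument on $\NN^\perp$ gives $N=0$.
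\end{proof}

The next definition describes singularities that the observation does not see. In it, $f(\theta)\nu$ stands for the singularity of $Y$ at time $\theta$, and $\alpha(t)$ stands for the six waves that meet the clamped end at time $t$.

\begin{definition}
Let $\mathcal V$ be a vector space over $\F$. A $\mathcal V$-valued \emph{pattern} on $I$ is a pair of maps $f:I\to\mathcal V$ and $\alpha:I\to\mathcal V^6$ such that every $\alpha(t)$ satisfies \eqref{K}, and
\begin{equation}\label{pat}
\alpha_j^\pm(t)=a_j^\pm f(t\mp\tau_j)\qquad\text{whenever }t\in I\text{ and }t\mp\tau_j\in I .
\end{equation}
If $\nu=0$, we require $f=0$.
\end{definition}

We shall often use the following observation. If $T>T_3$ and $t\in I$, then
\begin{equation}\label{alt}
I\text{ contains all three }t+\tau_j,\quad\text{or all three }t-\tau_j,\quad\text{or both }t\pm\tau_2 .
\end{equation}
In each case, \eqref{K} and \eqref{K2} show that the amplitudes prescribed by \eqref{pat} determine $\alpha(t)$.

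\begin{proposition}\label{reg}
Let $T>T_3$, and suppose that every pattern on $I$ has $f=0$. If $W_0\in\HH$ and $\OO W_0\in C^\infty(I)$, then $W_0\in D(\A)$.
\end{proposition}
\begin{proof}
Let $\mathcal V$ be the space of tempered distributions on $\R$ modulo those that are smooth near $0$. An element $a\in\F$ acts through the Fourier multiplier $\chi a$, where $\chi$ is smooth, vanishes on a large interval, and equals $1$ near $\pm\infty$. The kernel of this multiplier is the sum of a Schwartz function and a distribution supported arbitrarily close to $0$. Compactly supported multipliers are smoothing. So the action is well defined and independent of $\chi$, and it makes $\mathcal V$ a vector space over $\F$.

Let $[Y](\theta)\in\mathcal V^3$ be the class of $Y(\theta+\cdot)$, and set
\[
\alpha_j^\pm(t)=E_j^{\mp1}h_j^\pm\big([Y](t\mp\tau_j)\big),\qquad t\in\R .
\]
The eigenvector expansion of $W_0$ gives a uniformly convergent series $Y(t)=\sum_\omega Y_\omega e^{i\omega t}$. Lemma \ref{waves}(a),(b) applies to each term with $|\omega|$ large, and $e^{\mp i\kappa_jL}=E_j^{\mp1}e^{\mp i\tau_j\omega}$. Summing in the sense of tempered distributions, we find that $\alpha(t)$ satisfies \eqref{K} for every $t$.

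Since $PY$ is smooth on $I$, we have $[Y](\theta)=f(\theta)\nu$ there. So $(f,\alpha)$ is a pattern, and by hypothesis $Y$ is smooth on $I$.

Suppose that $Y$ is smooth on $(0,T')$ for some $T'\ge T$. By \eqref{alt}, $\alpha=0$ on $(0,T')$. Hence $h_j^-([Y](\theta))=0$ for all $j$ if $\max_j\tau_j<\theta<T'+\min_j\tau_j$. By Lemma \ref{waves}(c), $Y$ is smooth on $(0,T'+\min_j\tau_j)$. Iterating gives $Y\in C^\infty(0,\infty)$, and Lemma \ref{side} applies.
\end{proof}

\begin{proposition}\label{sing}
Suppose that there is a finitely supported $\F$-valued pattern on $I$ with $\alpha\neq0$. Then for every $T'<T$ there is $W_0\in\HH\setminus D(\A^\infty)$ such that $\OO W_0$ is smooth near $[0,T']$.
\end{proposition}
\begin{proof}
For $t\notin I$, put $\alpha_j^\pm(t)=a_j^\pm f(t\mp\tau_j)$ if $t\mp\tau_j\in I$, and $\alpha_j^\pm(t)=0$ otherwise. With $\chi$ as above and $n$ large, the finite sum
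\[
y(x,\theta)=\sum_{t,j,\pm}\int_\R e^{i\omega(\theta-t)}\chi(\omega)\,\omega^{-n}\alpha_j^\pm(t)\,y_j^\pm(x)\,d\omega
\]
is a $C^3$ solution of $y_{\theta\theta}=\mathcal Ly$. For fixed $x$, the term $(t,j,\pm)$ and its $x$-derivative are smooth in $\theta$ except at $\theta=t\mp\tau_jx/L$.

At $x=0$, the six terms with a given $t\in I$ cancel by \eqref{K}. So $y(0,\cdot)$ is smooth on $I$. At $x=L$, the terms that can be singular at $\theta_0\in I$ are those with $t=\theta_0\pm\tau_j$. By Lemma \ref{waves}(b), their integrands add up to $e^{i\omega(\theta-\theta_0)}\chi\omega^{-n}f(\theta_0)y^\nu$. So $Py(L,\cdot)$ and $(y_{\theta\theta}+\DD y)(L,\cdot)$ are smooth on $I$.

Let $\vartheta\in C^\infty[0,L]$ equal $1$ at $0$ and vanish near $L$. The state $\tilde U$ with displacement $y-\vartheta(x)y(0,\theta)$ solves $\tilde U'=\A\tilde U+F$, with $F\in C^\infty(I;\HH)$. Choose an open interval $I'\Subset I$ of length greater than $T'$ that contains the support of the pattern. Choose $\psi\in C_c^\infty(I)$ equal to $1$ on $I'$. Then
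\[
W(\theta)=\tilde U(\theta)-\int_0^\theta e^{(\theta-t)\A}\psi(t)F(t)\,dt
\]
is a homogeneous solution on $I'$. The integral belongs to $C^\infty(I;\HH)$, so the observation of $W$ is smooth on $I'$.

If $W$ took values in $D(\A^\infty)$, every $y(x,\cdot)$ would be smooth on $I'$. By \eqref{K2}, some $\alpha_j^+(t)$ with $t\in I'$ is nonzero. For small $x>0$, only the terms $(t,l,+)$ with $\tau_l=\tau_j$ can be singular at $t-\tau_jx/L$. The vectors $y_l^+(0)$ are independent, by Lemma \ref{waves}(a) and \eqref{K2}. So the symbols of these terms add up to a nonzero element of $\F^3$. Such a symbol is not rapidly decreasing, and hence $y(x,\cdot)$ is singular at that time. A time translation of $W$ gives $W_0$.
\end{proof}

\subsection{The critical time}
We now decide for which $T$ patterns exist.

\begin{theorem}\label{crit}
Let $\nu\ne0$ and $T>T_3$. If $T>T_2$, every pattern on $I$ has $f=0$. If $T<T_2$, there is a finitely supported $\F$-valued pattern on $I$ with $\alpha\neq0$.
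\end{theorem}
\begin{proof}
By \eqref{alt} and \eqref{K2}, a time $t$ imposes a condition on $f$ only if \eqref{pat} prescribes more than three amplitudes at $t$. Also, $f$ determines $\alpha$, and $\alpha$ is finitely supported if $f$ is. If $f\neq0$, then $\alpha\neq0$, because $T>2\min_j\tau_j$ and all $a_j^\pm$ are nonzero. So it suffices to study $f$.

By Lemma \ref{indep}, $\K(E_1,E_2,E_3)$ is a field of rational functions. Let $\deg$ denote the degree in $E_2$. We extend the valuation $-\deg$ to an algebraic closure, and write $a\sim a'$ if $\deg(a-a')<\deg a'$. We have $\deg a_2^\pm=\mp1$ and $\deg a_1^\pm=\deg a_3^\pm=0$.

When both $t\pm\tau_2$ lie in $I$, the equality $\alpha_2^++\alpha_2^-=\alpha_3^++\alpha_3^-$ becomes
\begin{equation}\label{C}
f(\theta+2\tau_2)=\lambda f(\theta)\quad(0<\theta<T-2\tau_2),\qquad
\lambda=\frac{a_3^+-a_2^+}{a_2^--a_3^-}\sim\frac{a_3^+}{a_2^-}.
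\end{equation}

\medskip\noindent\textbf{Case 1: $\tau_1=\tau_2=\tau$.}
Here $T_2=4\tau$, and conditions arise only for $\tau<t<T-\tau$. The first two equations in \eqref{K} form a system for $f(t\pm\tau)$ with determinant
\[
(a_1^+-a_2^+)(a_2^--a_3^-)-(a_1^--a_2^-)(a_2^+-a_3^+).
\]
Its coefficient of $E_1^{-1}$ is nonzero. So the conditions say exactly that $f=0$ on $(0,T-2\tau)\cup(2\tau,T)$. This set is $I$ if $T>4\tau$, and it omits $T/2$ if $T<4\tau$.

\medskip\noindent\textbf{Case 2: $\tau_1>\tau_2$.}
Here $\varepsilon=\tau_2$, and conditions arise only for $\tau_2<t<T-\tau_2$. For such $t$, \eqref{K} is equivalent to \eqref{C} together with $\alpha_1^\pm(t)=c^\pm f(t-\tau_2)$, where
\[
c^++c^-=a_2^++\lambda a_2^-,\qquad g_1(c^+-c^-)=-g_2(a_2^+-\lambda a_2^-)-g_3(a_3^+-\lambda a_3^-).
\]
By \eqref{gsize}, $g_1\pm(g_2-g_3)\neq0$. Hence $c^\pm\sim a_3^+\big(g_1\pm(g_2-g_3)\big)/(2g_1)$ has degree $0$.

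Let $I_1=(0,T-\tau_1-\tau_2)$ and $I_2=I_1+\tau_1+\tau_2$. For $\theta\in I_1$ and $\theta'=\theta+\tau_1+\tau_2$, the times $t=\theta+\tau_2$ and $t=\theta+\tau_1$ give
\[
a_1^-f(\theta')=c^-f(\theta),\qquad \lambda a_1^+f(\theta)=c^+f(\theta').
\]
Since $\deg(\lambda a_1^+a_1^-)=-1\neq\deg(c^+c^-)$, we get $f=0$ on $I_1\cup I_2$. By \eqref{C}, $f$ vanishes on every class modulo $2\tau_2$ that meets $I_1\cup I_2$.

The points $0$ and $\tau_1+\tau_2$ cut the circle $\R/2\tau_2\Z$ into arcs of lengths $\tau_2\pm d$. So $I_1\cup I_2$ meets every class if $T-\tau_1-\tau_2>\tau_2+d$, that is, if $T>T_2$.

If $T<T_2$, some class misses $I_1\cup I_2$. It meets $I$, because $T>2\tau_2$. Let $f\ne0$ be a solution of \eqref{C} supported on this class, and let $\tau_2<t<T-\tau_2$. If neither of $t\pm\tau_1$ lies in $I$, then $\alpha_1^\pm(t)$ are free and \eqref{C} is the only condition. Otherwise the class of $t\pm\tau_2$ meets $I_1\cup I_2$, and those of $t\pm\tau_1$ that lie in $I$ belong to $I_1\cup I_2$. All prescribed amplitudes then vanish. So $f$ defines a pattern.

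\medskip\noindent\textbf{Case 3: $\tau_1<\tau_2$.}
Put
\[
p=2\tau_1,\quad q=\tau_2-\tau_1,\quad \ell=T-2\tau_2>0,\quad g_0=g-2g_1,\quad r^\pm=2(g_2a_2^\pm+g_3a_3^\pm).
\]
By \eqref{gsize}, $g_0<0$ for large $\omega>0$.

\smallskip\noindent\textit{Step 1: a transfer matrix.}
The two equations \eqref{K2} with $j=1$ give, for $0<\theta<T-p-q$,
\begin{equation}\label{AB}
\begin{aligned}
ga_1^+f(\theta)+g_0a_1^-f(\theta+p)&=r^-f(\theta+p+q),\\
g_0a_1^+f(\theta+q)+ga_1^-f(\theta+p+q)&=r^+f(\theta).
\end{aligned}
\end{equation}
Equations \eqref{AB} and \eqref{C} are all the conditions on $f$. Indeed, if exactly four amplitudes are prescribed, the corresponding line of \eqref{AB} is the only condition, and \eqref{K2} defines the other two amplitudes. If six are prescribed, the three equations we used are independent because $g^2\ne g_0^2$, so they are equivalent to \eqref{K}.

Set $z(\theta)=(f(\theta),f(\theta+q))^\top$ for $0<\theta<T-q$, and $R=r^+r^-/(a_1^+a_1^-)$. Then \eqref{AB} is equivalent to
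\begin{equation}\label{X}
z(\theta+p)=Xz(\theta),\qquad X=\frac{a_1^+}{a_1^-}S,\qquad
S=\begin{pmatrix}\dfrac{R-g^2}{gg_0}&-\dfrac{r^-}{ga_1^-}\\[3mm]\dfrac{r^+}{ga_1^+}&-\dfrac{g_0}{g}\end{pmatrix}.
\end{equation}
We have $\det S=1$ and $gg_0\operatorname{tr}S=R-g^2-g_0^2$. Therefore $(g_0+gS)(g_0+gS^{-1})=R$. Since $T-q>p$, equation \eqref{X} extends $z$ uniquely to $\R$.

Let $\ee=(1,0)$, and define the following matrices, which commute with $X$:
\begin{equation}\label{ZB}
Z=\frac{a_1^-}{r^-}(g_0+gS^{-1}),\qquad
B=XZ^2-\lambda=\frac{r^+}{r^-}(g+g_0S)(g_0+gS)^{-1}-\lambda .
\end{equation}
Then $\ee Z=(0,1)$, and the rows $\ee$ and $\ee X$ are independent.

A solution $z$ of \eqref{X} comes from a function $f$ on $I$ exactly when the prescriptions $f=\ee z$ on $(0,T-q)$ and $f=\ee Zz(\cdot-q)$ on $(q,T)$ agree. This means that $\ee z(\theta+q)=\ee Zz(\theta)$ for $0<\theta<\ell+p$.

Call $\theta\in(0,p]$ \emph{good} if $\theta<\ell$, and \emph{bad} otherwise. At a good point we can use the last equality at both $\theta$ and $\theta+p$, which gives $z(\theta+q)=Zz(\theta)$. Since $2\tau_2=p+2q$, equation \eqref{C} then reads $\ee Bz(\theta)=0$. Thus patterns correspond to the solutions of \eqref{X} on $\R$ such that
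\begin{equation}\label{gb}
\begin{cases}
z(\theta+q)=Zz(\theta)\ \text{ and }\ \ee Bz(\theta)=0,&\theta\text{ good},\\
\ee z(\theta+q)=\ee Zz(\theta),&\theta\text{ bad}.
\end{cases}
\end{equation}

\smallskip\noindent\textit{Step 2: nondegeneracy.}
We have $r^-\sim2g_2a_2^-$ and $r^+\sim2g_3a_3^+$, so $\deg R=1$. Hence $S$ has eigenvalues $\eta$ and $\eta^{-1}$ with $\deg\eta=1$. For an invertible polynomial $F$ in $S$, with coefficients in $\K(E_1,E_2,E_3)$, let
\[
\gap F=\deg F(\eta)-\deg F(\eta^{-1}).
\]
This quantity is additive under products. Clearly $\gap X=2$ and $\gap Z=-1$.

Since $\lambda r^-/r^+\sim g_2/g_3$, formula \eqref{ZB} shows that the eigenvalues of $(r^-/r^+)B$ are, up to terms of negative degree,
\[
\frac{g_0}{g}-\frac{g_2}{g_3}\qquad\text{and}\qquad\frac g{g_0}-\frac{g_2}{g_3}.
\]
Both are negative for large $\omega>0$, so they are nonzero elements of $\K$. Thus $B$ is invertible and $\gap B=0$.

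If $\gap F\neq\gap F'$, then $\ee F$ and $\ee F'$ are independent. Indeed, $F'F^{-1}=c+c'X$ with $c'\neq0$.

\smallskip\noindent\textit{Step 3: a scalar recurrence.}
Fix $t_0\in(0,p]$. For $n\in\Z$, let $t_n=t_0+nq-l_np\in(0,p]$, where $l_n\in\Z$ is nondecreasing in $n$. Call $n$ good or bad according to $t_n$. Put
\[
\zeta_n=Z^{-n}z(t_0+nq),\qquad
F_n=\begin{cases}X^{-l_n}Z^nB,&n\text{ good},\\X^{-l_n}Z^{n+1},&n\text{ bad}.\end{cases}
\]
At $\theta=t_n$, conditions \eqref{gb} become
\begin{equation}\label{zeta}
\zeta_{n+1}=\zeta_n,\quad \ee F_n\zeta_n=0\quad(n\text{ good});\qquad
\ee F_n\zeta_{n+1}=\ee F_n\zeta_n\quad(n\text{ bad}).
\end{equation}
Now $\gap F_n$ equals $-2l_n-n$ for good $n$ and $-2l_n-n-1$ for bad $n$. Equality of $\gap F_{n-1}$ and $\gap F_n$ would require $n-1$ bad, $n$ good and $l_n=l_{n-1}$. This is impossible, since then $t_n=t_{n-1}+q>\ell$. So $\ee F_{n-1}$ and $\ee F_n$ are always independent, and
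\[
\ee F_{n+1}=c_n\,\ee F_{n-1}+c_n'\,\ee F_n\qquad\text{with }c_n\neq0 .
\]
Set $\varphi_n=\ee F_n\zeta_n=\ee F_n\zeta_{n+1}$. The pair $(\varphi_{n-1},\varphi_n)$ is a system of coordinates for $\zeta_n$. In these coordinates \eqref{zeta} is equivalent to
\begin{equation}\label{rec}
\varphi_n=0\quad\text{and}\quad\varphi_{n+1}=c_n\varphi_{n-1}\qquad\text{for every good }n .
\end{equation}

\smallskip\noindent\textit{Step 4: blocks of bad indices.}
A \emph{block} is a set of bad indices of the form
\[
\{n-1\}\cup\{n,n+2,\dots,n+2m\}\cup\{n+2m+1\},\qquad m\ge0 .
\]
We claim that no orbit has a block if $T>T_2$, and that some orbit has one if $T<T_2$. The bad points form the interval $[\ell,p]$, possibly empty, and
\[
p-\ell=\tau_1-d+(T_2-T).
\]
Let $\delta=\tau_1-\varepsilon$. Then $q\equiv\pm\delta\pmod p$. We treat $q\equiv\delta$; for the other sign, reverse all the differences below. Note that $2q\equiv-2\varepsilon$, and that $\dist(\delta,2\varepsilon\Z)=\varepsilon-d$ if $\varepsilon>0$.

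Let $T>T_2$, and suppose that there is a block, say with $n=0$. Differences of bad points have modulus less than $p/2$, so they are determined by their classes modulo $p$. It follows that $\varepsilon>0$ and
\[
t_0-t_{-1}=t_{2m+1}-t_{2m}=\delta .
\]
The steps $t_{2j+2}-t_{2j}$, $0\le j<m$, all equal $-2\varepsilon$ or all equal $2\delta$. So $t_{2m}-t_{-1}$ is $\delta-2m\varepsilon$ or $(2m+1)\delta$. In both cases its modulus is at least $\dist(\delta,2\varepsilon\Z)$. The four points $t_{-1},t_0,t_{2m},t_{2m+1}$ therefore have diameter
\[
\delta+|t_{2m}-t_{-1}|\ge\delta+\varepsilon-d=\tau_1-d>p-\ell,
\]
a contradiction.

Let $T<T_2$. If $\varepsilon>0$, choose $m\ge0$ with $|\delta-2m\varepsilon|=\varepsilon-d$. The numbers
\[
-\delta;\qquad0,\,-2\varepsilon,\,\dots,\,-2m\varepsilon;\qquad\delta-2m\varepsilon
\]
are congruent to $-q$; $0,2q,\dots,2mq$; $(2m+1)q$, and their diameter is $\tau_1-d$. If $\varepsilon=0$, take $m=0$ and the numbers $\tau_1;0;\tau_1$. In both cases a translate fits in $[\ell,p]$. This gives a block with $n=0$ in which $t_0,t_2,\dots,t_{2m}$ are distinct.

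\smallskip\noindent\textit{Step 5: existence for $T<T_2$.}
Take the block just found. Decreasing $m$ if necessary, we may assume that $1,3,\dots,2m-1$ are good. Put $\varphi_0=1$ and $\varphi_{2j+2}=c_{2j+1}\varphi_{2j}$ for $0\le j<m$, and let all other $\varphi_n$ vanish. Since $-1$ and $2m+1$ are bad, \eqref{rec} holds. Let $(\zeta_n)$ be the corresponding finitely supported solution of \eqref{zeta}, and define
\[
z(\theta)=\sum_{\substack{n,l\in\Z\\ t_0+nq+lp=\theta}}X^lZ^n\zeta_n .
\]
This function satisfies \eqref{X}. It satisfies \eqref{gb} at $\theta$ by linearity, since \eqref{zeta} holds for each $n$ with $t_n=\theta$. The resulting $f$ is finitely supported in $I$, and $f(t_0+q)=\sum_{t_n=t_0}\varphi_n=1$.

\smallskip\noindent\textit{Step 6: uniqueness for $T>T_2$.}
We show that $\varphi$ vanishes on every orbit. By \eqref{rec}, if $\varphi_n\neq0$, then $n$ is bad, and $\varphi_{n\pm2}\neq0$ whenever $n\pm1$ is good. There is no block. So a nonzero solution contains a forward or backward infinite run in which indices with $\varphi_n\ne0$ alternate with good indices.

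Along this run, the differences $t_{n+2}-t_n$ of bad points are congruent to $2q$ and have modulus less than $p/2$. They are therefore all equal, and hence zero. So $2q\in p\Z$. Also $q\notin p\Z$, because good and bad indices alternate. Thus $2q=(2J-1)p$ for an integer $J\ge1$.

After renumbering, $\varphi_0\ne0$, the index $1$ is good, and $t_2=t_0$. Both $\varphi_0$ and $\varphi_2$ equal $\ee Zz(t_0)$, so $c_1=1$. On the other hand,
\[
c_1=\frac{\det(\ee F_2,\ee F_1)}{\det(\ee F_0,\ee F_1)},\qquad F_2=F_0X^{1-2J}Z^2 .
\]
Let $\Delta=\operatorname{diag}(1,E_1)$. Then $\ee\Delta=\ee$. By \eqref{X} and \eqref{ZB}, the matrices $E_1^2\Delta^{-1}X\Delta$ and $E_1^{-1}\Delta^{-1}Z\Delta$ have entries in $\K(E_2,E_3)$. Hence $c_1\in E_1^{4J}\,\K(E_2,E_3)$, and $c_1=1$ contradicts Lemma \ref{indep}. So $z=0$ and $f=0$.
\end{proof}

\subsection{Observability inequality}
Write $T_*=T_2$ if $\Pi$ is a plane, and $T_*=T_3$ if $\Pi=\R^3$. We pass from regularity to an estimate by the closed graph and compactness--uniqueness arguments of \cite{BLR}.

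\begin{theorem}\label{obsthm}
The space $\NN$ is finite-dimensional. For every $T>T_*$, inequality \eqref{obs} holds for some $N$ and $C$.
\end{theorem}
\begin{proof}
Let $\mathcal X$ consist of the $W_0\in\HH$ with $\OO W_0\in C^\infty([0,T])$. It is a Fr\'echet space for the norms $\|W_0\|+\|\OO W_0\|_{H^n(I)}$. By Proposition \ref{reg} and Theorem \ref{crit}, $\mathcal X\subset D(\A)$. The closed graph theorem and the bound $\|\OO W_0\|_{L^2(I)}\le C\|W_0\|$ give $N$ such that
\[
\|\A W_0\|\le C\big(\|\partial_t^{N+1}\OO W_0\|_{L^2(I)}+\|W_0\|\big),\qquad W_0\in\mathcal X .
\]
Apply this to $\A^{-N-1}W_0$ with $W_0$ smooth. By density,
\begin{equation}\label{weak}
\|\A^{-N}W_0\|\le C\big(\|\OO W_0\|_{L^2(I)}+\|\A^{-N-1}W_0\|\big),\qquad W_0\in\HH .
\end{equation}

The space $\mathcal Z=\{W_0\in\HH:\partial_t^N\OO W_0=0\text{ on }I\}$ is closed in $\HH$. It is contained in $\mathcal X\subset D(\A)$ and is invariant under $\A$. So $\A$ is bounded on $\mathcal Z$, and compactness of $\A^{-1}$ gives $\dim\mathcal Z<\infty$. Hence $\mathcal Z$ is spanned by eigenvectors of $\A$. As $0$ is not an eigenvalue, these satisfy $Py(L)=0$. Clearly $\NN\subset\mathcal Z$, so $\mathcal Z=\NN$.

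If \eqref{obs} fails, there are $W_n\in\NN^\perp$ with $\|\A^{-N}W_n\|=1$ and $\OO W_n\to0$ in $L^2(I)$. Along a subsequence, $\A^{-N-1}W_n$ converges. By \eqref{weak}, so does $\A^{-N}W_n$. Its limit is a unit vector in $\mathcal Z\cap\NN^\perp=\{0\}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The assertions before (i), and (i) itself, follow from Theorem \ref{obsthm} and Lemma \ref{dual}. An eigenfunction with $y(L)=0$ also has $\DD y(L)=0$, so it vanishes. Thus $\NN=\{0\}$ for $\Pi=\R^3$.

\smallskip\noindent\textit{Proof of {\rm(ii)}.}
Let $T<T'<T_*$, with $T'$ close to $T_*$. There is a finitely supported $\F$-valued pattern on $(0,T')$ with $\alpha\neq0$. For a plane, this is Theorem \ref{crit}. For $\Pi=\R^3$, take $t=T'/2$ if $\tau_1\le\tau_2$, and $t\in(T'-\tau_1,\tau_2)$ otherwise. At most two amplitudes are prescribed at $t$, while the solutions of \eqref{K} form a three-dimensional space. So there is a nonzero pattern supported at $t$.

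Proposition \ref{sing} gives $W_0\notin D(\A^\infty)$ with $\OO W_0$ smooth near $[0,T]$. Since $\NN\subset D(\A^\infty)$, we may assume $W_0\in\NN^\perp$. If \eqref{obs} held, we could apply it to all time derivatives of the time mollifications of $e^{t\A}W_0$, and conclude that $W_0\in D(\A^\infty)$. So \eqref{obs} fails for every $N$, and Lemma \ref{dual} gives (ii).

\smallskip\noindent\textit{Proof of {\rm(iii)}.}
We use Ax's theorem \cite{Ax}: if $r\geq1$ holomorphic functions $x_1,\dots,x_r$ on a disc are linearly independent over $\mathbb Q$ modulo constants, then $\CC(x_1,\dots,x_r,e^{x_1},\dots,e^{x_r})$ has transcendence degree at least $r+1$ over $\CC$.

The map $\Gamma(\omega,L)=y^\nu(0)\in\CC^3$ is entire, and $\Gamma(\omega,0)=\nu\neq0$. If $\NN\ne\{0\}$, then $\Gamma(\omega,L)=0$ for some $\omega$. It suffices to show that the analytic set $\{\Gamma=0\}$ is discrete.

Otherwise this set contains a complex curve. The frequency $\omega$ is not constant on the curve, since $\Gamma(\omega,\cdot)\not\equiv0$. So the curve contains a holomorphic graph $L=L(\omega)\neq0$ over a disc. After shrinking the disc, we can continue the $\mu_j$, the $\kappa_j$ and the formulas of Lemma \ref{waves} to it. Put $x_j=i\kappa_jL(\omega)$. By \eqref{K}, the function
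\[
h_j^+(\nu)e^{-x_j}+h_j^-(\nu)e^{x_j}
\]
does not depend on $j$. By Lemma \ref{waves}(c), all $x_j$ and $e^{x_j}$ are therefore algebraic over $\CC(\omega,L,e^{x_1})$.

Let $r$ be the rank of $x_1,x_2,x_3$ over $\mathbb Q$ modulo constants. Ax's theorem excludes $r=3$. If $r=2$, then $L\sum n_j\kappa_j$ is constant for some nonzero $(n_j)\in\mathbb Q^3$, and $\sum n_j\kappa_j\not\equiv0$ by Lemma \ref{indep}. So $L$ is algebraic in $\omega$, the transcendence degree is at most $2$, and Ax's theorem is again contradicted. If $r\le1$, two independent combinations of the $x_j$ are constant, so some nontrivial complex combination is zero. This contradicts Lemma \ref{indep}.

\smallskip\noindent\textit{Proof of {\rm(iv)}.}
By Dirichlet's approximation theorem and \eqref{gsize}, there is a sequence $\omega\to+\infty$ along which $e^{i\kappa_jL}\to1$ for all $j$. The asymptotics of the $\mu_j$ give $h_j^\pm(\nu)y_j^\pm(0)=O(\omega)$. Hence
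\[
y^\nu(0)-\nu=\sum_{j,\pm}(e^{\mp i\kappa_jL}-1)\,h_j^\pm(\nu)\,y_j^\pm(0)=o(\omega).
\]
Gronwall's lemma, applied to $Ky^\nu_x\cdot y^\nu_x+\omega^2My^\nu\cdot y^\nu$, shows that this quantity is comparable to $\omega^4$ on all of $[0,L]$.

With $\vartheta$ as in Proposition \ref{sing}, define $\tilde y$ componentwise by
\[
\tilde y_j(x)=y_j^\nu(x)-\vartheta(x)\,y^\nu_j(0)\cos(\tau_j\omega x/L),
\]
and put $W_0=(\tilde y,i\omega\tilde y,i\omega\nu)\in D(\A)$. Each cosine solves the principal part of its equation. So $\|W_0\|\asymp\omega^2$ and $\|(\A-i\omega)W_0\|=o(\omega^2)$.

It follows that $\|e^{t\A}W_0-e^{i\omega t}W_0\|=o(\omega^2)$ uniformly on $I$. Since $P\nu=0$, we get $\|\OO W_0\|_{L^2(I)}=o(\omega^2)$. The component of $W_0$ in $\NN$ is also $o(\omega^2)$, because $\A$ is bounded on $\NN$. Thus \eqref{obs} fails with $N=0$ for every $T$, and Lemma \ref{dual} gives (iv).\qed

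\section{Final comments}\label{sec4}
Theorem \ref{main} shows that, for smooth states and all but countably many lengths, any one of the three controls of \cite{BCL} can be removed. The cost in time is $T_2-T_3=\min\{\tau_1,\tau_2\}+d$. The following questions remain open.
\begin{itemize}
\item \textit{Regularity and the endpoint.} The closed graph argument gives no value for $N$, and we do not treat $T=T_2$. It would be interesting to find the least admissible $N$ as a function of $T$.
\item \textit{Exceptional lengths.} The space $\NN$ cannot be omitted for general planes, since $\nu$ may be the tip displacement of an eigenfunction. We do not know whether $\NN$ can be nonzero for the three planes $\{u_i=0\}$.
\item \textit{Approximate controllability.} The solutions in Proposition \ref{sing} have a smooth observation, which need not vanish. Our results therefore do not decide whether approximate controllability can hold before $T_2$.
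\end{itemize}

\end{document}
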